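\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\hnorm}[1]{\|#1\|_{\calH}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\Var}{\mathsf{Var}}

\begin{document}

\title{A Critical Dimension for FedAvg and FedProx:\\
The Price of Local Training on Homogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) saves communication by letting clients train locally between rounds. For kernel regression, Su, Xu and Yang bounded the error of early-stopped FedAvg and FedProx by the centralized rate times a factor $\kappa$ that grows linearly with the local training time. Their bound allows arbitrary heterogeneity, and one might expect $\kappa$ to be unnecessary for i.i.d.\ data.

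We show that this depends on the dimension. For a Mat\'ern kernel of order $\nu\ne1$ on the $d$-dimensional torus and data-scarce clients, both algorithms are minimax optimal for every local training time if and only if $d>4\min\{\nu,1\}$. At the critical dimension they lose a logarithmic factor, and below it a polynomial factor, whatever the stopping time. The lower bounds come with matching upper bounds in most regimes, and they show that $\kappa$ cannot be replaced by a smaller power of $\kappa$. In dimension one, with $\nu>1$ and two samples per client, FedAvg with exact local training is inconsistent at every stopping time. The loss is caused by close pairs of covariates within a client.
\end{abstract}

\section{Introduction}

Federated Learning (FL) fits one model to data that remain on a large number of clients. Communication is expensive, so the two standard algorithms, FedAvg \cite{mcmahan} and FedProx \cite{fedprox}, let each client train for a while before the server averages the results. The length of local training is measured by one number $\tau$. It is the stepsize times the number of local steps for FedAvg, and the proximal stepsize for FedProx.

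Su, Xu and Yang \cite{SXY} studied both algorithms for regression in a reproducing kernel Hilbert space (RKHS). They showed that the iterates can estimate well without approaching a stationary point of the global empirical risk. For a Sobolev space of order $\beta$ in dimension $d$ and $N$ samples in total, their Theorem~1 and Remark~2 give an early-stopped squared error of order
\begin{equation}\label{eq:SXY}
\kappa\,N^{-2\beta/(2\beta+d)},\qquad\text{where }\kappa\asymp\tau .
\end{equation}
This is $\kappa$ times the minimax rate. The factor matters because their bound after $t$ rounds is of order $\kappa/(\tau t)$, so for large $\tau$ it cancels the gain from local training. However, the bound covers arbitrary local datasets, and the experiments in \cite{SXY} show little loss.
\emph{When all clients sample from the same distribution, can the factor $\kappa$ be removed?}
It can in high dimensions, but not in low ones. Table~\ref{tab:rates} gives two examples.

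\begin{table}[ht]
\centering
\begin{tabular}{llccccc}
\toprule
Kernel & & $d=1$ & $d=2$ & $d=3$ & $d=4$ & $d\ge5$\\
\midrule
Laplace & FedAvg & $N^{-1/2}\,{}^\dagger$ & $(\log N/N)^{3/5}$ & optimal & optimal & optimal\\
$(\nu=1/2)$ & minimax & $N^{-2/3}$ & $N^{-3/5}$ & & & \\
\midrule
Mat\'ern & FedAvg & $1$ & $N^{-5/9}\,{}^\dagger$ & $N^{-3/5}$ & $(\log N/N)^{7/11}$ & optimal\\
$(\nu=3/2)$ & minimax & $N^{-4/5}$ & $N^{-5/7}$ & $N^{-2/3}$ & $N^{-7/11}$ & \\
\bottomrule
\end{tabular}
\caption{Order of the squared $L^2$ error at the best stopping time, with exact local training and two i.i.d.\ samples per client. Entries marked $\dagger$ hold up to logarithmic factors.}
\label{tab:rates}
\end{table}

\paragraph*{Contributions}
Let each client hold $n$ i.i.d.\ samples, where $n$ may grow polynomially with $N$. Put $\nu=\beta-d/2$ and $\alpha=2\min\{\nu,1\}$.

In Section~\ref{sec:upper} we remove $\kappa$ where this is possible. Theorem~\ref{thm:free} gives the minimax rate for all $\tau\le n^{2\beta/d}$ in every dimension, and for all $\tau\le\infty$ when $d>2\alpha$. The number of rounds falls by the factor $\min\{\tau,n^{2\beta/d}\}$.

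Section~\ref{sec:lower} contains the main result. Theorem~\ref{thm:lower} shows that for $d\le2\alpha$, training beyond time $n^{2\beta/d}$ shrinks the effective sample size by an explicit factor. The bound holds for all numbers of rounds simultaneously. Theorem~\ref{thm:match} shows that the factor has the right order in most regimes.

In Section~\ref{sec:one} we give an example in which federation brings no gain in order. In dimension one, the error can stay bounded away from zero however many clients take part (Theorem~\ref{thm:one}).

\subsection{Related work}

\paragraph*{On the cost of local updates}
The displacement of the fixed point of FedAvg and FedProx is studied in \cite{pathak,charles}, and its exact worst case over quadratic clients is found in \cite{wang}. Lower bounds for local SGD \cite{glasgow,patel} concern the optimization error on specially built objectives. Here the instance is a standard regression model with i.i.d.\ data, and the loss lies in the variance. The fixed point does not reveal this loss: in overparameterized regression, exact local training leads to the same limit as centralized training \cite{zhu}. To our knowledge, \eqref{eq:SXY} is the best previous upper bound for general $\tau$ and data-scarce clients, and no lower bound above the minimax rate was known for the optimally stopped algorithms on i.i.d.\ data.

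\paragraph*{Distributed kernel regression}
One-shot averaging of regularized local estimators is minimax optimal when each client has enough data \cite{zhang,blanchard,liu}. Newton-type rounds that exchange gradients allow more clients \cite{lin}. We study plain model averaging when each client has fewer samples than the effective dimension of the global problem.

\paragraph*{Interpolation and ill-conditioned blocks}
Kernel interpolation of the whole sample is inconsistent in fixed dimension \cite{rakhlin,buchholz,haas}. In our setting this is the limit $t\to\infty$, which early stopping avoids. We borrow from \cite{rakhlin,buchholz} the use of nearest-neighbor bump functions and of interpolation inequalities for lower bounds in $L^2$. The work closest in mechanism is that of Goldshlager, Hu and Lin \cite{goldshlager}, who show that nearly singular blocks can make the bias and variance of randomized block Kaczmarz arbitrarily large. We determine when random samples contain enough such blocks to change a non-parametric rate.

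\section{Problem Formulation}

\paragraph{System model.}
There are $M$ clients with $n$ samples each, and $N=Mn$. Client $i$ observes
\[
y_{ij}=f^*(x_{ij})+\xi_{ij},\qquad 1\le j\le n .
\]
The covariates are i.i.d.\ uniform on the torus $\reals^d/\mathbb Z^d$. The noises are independent of each other and of the covariates, with mean zero and variance $\sigma^2>0$.

\paragraph{Kernel.}
Let $e_\omega(x)=\exp(2\pi\mathrm i\,\omega\cdot x)$ and
\[
k(x,x')=\sum_{\omega\in\mathbb Z^d}\mu_\omega e_\omega(x-x'),\qquad
\mu_\omega=\mu_{-\omega}\asymp(1+|\omega|)^{-2\beta},\qquad \sum_\omega\mu_\omega=1 .
\]
Here $\beta=\nu+d/2$ with $\nu>0$. The RKHS $\calH$ is the Sobolev space $H^\beta$, and the main example is the periodic Mat\'ern kernel of order $\nu$. We leave out $\nu=1$, which brings extra logarithms, and set $\alpha=2\min\{\nu,1\}$.

\paragraph{Risk.}
Let $f_t$ be the global model after $t$ rounds, with $f_0=0$. Define
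\[
R(t)=\sup_{\hnorm{f^*}\le1}\E_\xi\norm{f_t-f^*}^2,\qquad R^*=\inf_{t\ge0}R(t),
\]
where $\norm{\cdot}$ is the $L^2$ norm. Both are functions of the covariates. A lower bound on $R^*$ thus applies to every stopping time that depends on the covariates, including the rule in \cite{SXY}.

The minimax rate is $N^{-2\beta/(2\beta+d)}$ \cite{yang}, and attaining it means fitting about $N^{d/(2\beta+d)}$ coefficients. We consider data-scarce clients, which have fewer samples than that:
\begin{equation}\label{eq:scarce}
2\le n\le N^{d/(2\beta+d)-\epsilon}.
\end{equation}
The constant $\epsilon\in(0,1/3]$ is fixed and may be decreased at will.

\paragraph{Additional notation.}
Fix $\delta\in(0,1)$. Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $k,\sigma,\epsilon,\delta$, but not on $M,n,\tau,t$. We assume throughout that $N$ exceeds such a constant. We write $\ip{\cdot}{\cdot}$ for the inner product of $\calH$, $k_x=k(\cdot,x)$, and $|\cdot|$ for Euclidean length and for distance on the torus. The operator $\Sigma$ is defined by $\ip{f}{\Sigma f}=\norm f^2$. Its eigenvalues are $\mu_\omega\le1$, with eigenfunctions $e_\omega$.

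\section{FedAvg and FedProx}

Let $\ell_i(f)=\frac1{2n}\sum_j(f(x_{ij})-y_{ij})^2$. In round $t$ each client starts from $f_{t-1}$, and $f_t$ is the average of the returned models.

\paragraph{FedAvg}
The client takes $s$ gradient steps on $\ell_i$ in $\calH$ with stepsize $\eta\in(0,1]$. We set $\tau=\eta s$.

\paragraph{FedProx}
The client minimizes $\ell_i(f)+\hnorm{f-f_{t-1}}^2/(2\eta)$. We set $\tau=\eta$.

\medskip
We allow any $\tau\in[1,\infty]$. At $\tau=\infty$, which we call exact local training, the client projects $f_{t-1}$ onto the interpolants of its data. Define
\[
\tau_n=n^{2\beta/d},\qquad T=\min\{\tau,\tau_n\},\qquad u=\tau/T,\qquad Z=M/\tau_n .
\]
One can think of $\tau_n$ as the time a client needs to fit a typical point of its sample, and of $u\ge1$ as the amount of overtraining. By \eqref{eq:scarce}, $Z\ge N^\epsilon$.

\section{Recursive Dynamics and Local Gram Matrices}\label{sec:dynamics}

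This section reduces the risk to spectral properties of the local Gram matrices. The lemmas are proved in Appendix~\ref{app:dynamics}.

Let $S_if=(f(x_{ij}))_{j\le n}$, and let $K_i=S_iS_i^*$ be the unnormalized Gram matrix. Its eigenvalues lie in $(0,n]$ almost surely. By \cite[Proposition 1 and Lemma 1]{SXY}, client $i$ maps $f$ to $f+S_i^*Q_i(y_i-S_if)$, where $Q_i=q(K_i)$ and
\[
q(\lambda)=\frac{1-(1-\eta\lambda/n)^s}{\lambda}\ \text{ for FedAvg},\qquad
q(\lambda)=\frac1{\lambda+n/\eta}\ \text{ for FedProx}.
\]
Since $sx/(1+sx)\le1-(1-x)^s\le\min\{1,sx\}$ on $[0,1]$, both algorithms satisfy
\begin{equation}\label{eq:q}
\frac1{\lambda+n/\tau}\le q(\lambda)\le\min\Big\{\frac1\lambda,\frac\tau n\Big\}\le\frac2{\lambda+n/\tau}.
\end{equation}
The factor $\kappa$ of \cite{SXY} is $\gamma s/(1-(1-\gamma)^s)$ for FedAvg and $1+\gamma$ for FedProx, where $\gamma=\eta\max_i\|K_i\|/n\in[\eta\mu_0,\eta]$. Hence $\kappa\asymp\tau$.

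Put $A_i=S_i^*Q_iS_i$, so that $0\preceq A_i\preceq I$, and
\[
A=\frac1M\sum_iA_i,\qquad G_t=\sum_{l=0}^{t-1}(I-A)^l,\qquad z=\frac1M\sum_iS_i^*Q_i\xi_i .
\]
Then $f_t-f^*=-(I-A)^tf^*+G_tz$. Therefore $R(t)=\Bias(t)+\sigma^2\Var(t)$, where
\begin{equation}\label{eq:BV}
\Bias(t)=\sup_{\hnorm f\le1}\norm{(I-A)^tf}^2,\qquad
\Var(t)=\frac1{M^2}\sum_{i}\sum_vq(\lambda_v)^2\norm{G_tS_i^*v}^2 .
\end{equation}
Here and below, $v$ runs over an orthonormal eigenbasis of $K_i$, with eigenvalues $\lambda_v$. The scalar inequality above also gives, for $t\ge1$,
\begin{equation}\label{eq:G}
(A+1/t)^{-1}\preceq G_t\preceq2(A+1/t)^{-1},\qquad G_t\preceq tI .
\end{equation}

Small eigenvalues of $K_i$ receive large weights in \eqref{eq:BV}. The first lemma limits how many there are.

\begin{lemma}\label{lem:W}
There are identically distributed random variables $W_{ij}\ge1$, each a function of the differences $(x_{ij'}-x_{ij})_{j'}$, such that
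\[
K_i^{-1}\preceq\frac{\tau_n}n\diag(W_{i1},\dots,W_{in}),\qquad \Prob\{W_{ij}>w\}\lesssim w^{-d/\alpha}.
\]
When $d=1$ and $\nu>1$, the tail bound is replaced by $w^{-(1-\epsilon)/2}$.
\end{lemma}

Set $V_{ij}=\min\{W_{ij},u,N^4\}$ and $p=\E V_{11}$. In every case the tail is $O(w^{-1/3})$, so $\max_{ij}W_{ij}\le N^4$ with probability $1-o(1)$. On this event, \eqref{eq:q} and Lemma~\ref{lem:W} give
\begin{equation}\label{eq:QV}
Q_i\preceq\frac{2T}n\diag(V_{i1},\dots,V_{in})\qquad\text{for all }i .
\end{equation}

The second lemma bounds the average progress in one round. Its proof applies the Cauchy--Schwarz inequality to the recursion behind the learning-curve approximations of Sollich and Halees \cite{sollich}.

\begin{lemma}\label{lem:mean}
Let $S$ be the sampling operator of $m\ge1$ i.i.d.\ uniform points, let $\zeta\ge0$, and put $C_m=I-S^*(SS^*+\zeta)^{-1}S$. For a constant $c>0$,
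\[
\E C_m\preceq\big(I+c\min\{m/\zeta,\,m^{2\beta/d}\}\,\Sigma\big)^{-1}.
\]
\end{lemma}

The third lemma is a converse to the first.

\begin{lemma}\label{lem:small}
There is a constant $C_*$ such that, for all $r\in(0,1]$, the expected number of eigenvalues of $K_i$ that are at most $C_*r^\alpha n/\tau_n$ is $\gtrsim nr^d$.
\end{lemma}

Our lower bounds must hold for all $t$, including values so large that $A$ does not concentrate at the scale $1/t$. The last lemma makes this possible, because it needs to control $A$ on a single test function only.

\begin{lemma}\label{lem:response}
Let $0<b<2\beta$, let $t,J,\Lambda,C_0\ge1$, and let $\phi\in\calH$. Suppose that
\begin{enumerate}
\item[(i)] $\ip\phi f^2\le C_0\big(D^b\norm f^2+D^{b-2\beta}\hnorm f^2\big)$ for all $f\in\calH$ and all $D\ge J$;
\item[(ii)] some $f\ne0$ satisfies $t\ip f{Af}+\hnorm f^2\le\Lambda J^{2\beta-b}\ip\phi f^2$.
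\end{enumerate}
Then $\norm{G_t\phi}^2\ge(2C_0\Lambda)^{-2-b/(2\beta-b)}\,t^2J^{b-4\beta}$.
\end{lemma}

\section{Convergence Rates and Lower Bounds}

All results apply to both algorithms. The parameter $h$ below is the frequency up to which the global model has been fitted, in units of $n^{1/d}$.

\subsection{Optimality above the critical dimension}\label{sec:upper}

\begin{proposition}\label{prop:upper}
Fix a constant $c>0$. Let $N^c\le h\le Z^{1/(2\beta+d)}$ and $t=\lceil\tau_nh^{2\beta}/T\rceil$. With probability at least $1-\delta$,
\[
R(t)\lesssim\frac{h^{-2\beta}}{\tau_n}+\frac{h^d}M\,\E\big[V_{11}\min\{V_{11},h^{2\nu}\}\big].
\]
If $n=2$, then $h^{2\nu}$ can be replaced by $h^\alpha$.
\end{proposition}

By Lemma~\ref{lem:W}, $\E W_{11}^2$ is bounded when $d>2\alpha$. This yields the first theorem.

\begin{theorem}[Local training at no cost]\label{thm:free}
Let $t=\lceil N^{2\beta/(2\beta+d)}/T\rceil$. If $d>2\alpha$, then for every $\tau\in[1,\infty]$, with probability at least $1-\delta$,
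\[
R(t)\lesssim N^{-2\beta/(2\beta+d)} .
\]
In every dimension the same bound holds with an extra factor $u^2$, which equals one for $\tau\le\tau_n$.
\end{theorem}

Local training can therefore divide the number of rounds by $n^{2\beta/d}$ with no loss in rate. For the same choice of $\tau$, the bound \eqref{eq:SXY} loses a factor $n^{2\beta/d}$.

\subsection{Lower bounds at and below the critical dimension}\label{sec:lower}

For $w\ge1$ define
\[
\Phi(w)=\begin{cases}1,&d>2\alpha,\\ \log(ew),&d=2\alpha,\\ w^{2-d/\alpha},&d<2\alpha.\end{cases}
\]
The following picture motivates this function, though the proofs do not rely on it. Two points of one client at distance $rn^{-1/d}$ receive the relative weight $\min\{u,r^{-\alpha}\}$, and a fraction $r^d$ of all points belong to such pairs. Random weights inflate the variance of an average by their second moment divided by their squared mean. The second moment is of order $\Phi(u)$. Pairs with $r<1/h$ are too close for the global model to resolve, and their contributions largely cancel.

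\begin{proposition}\label{prop:lower}
Fix a constant $c>0$. Suppose that $N^c\le h_0\le M^{1/(2\beta)}$ and $p\le h_0^{\nu-c}$. With probability at least $1-\delta$,
\[
R^*\gtrsim\min\Big\{\frac{h_0^{-2\beta}}{\tau_n},\ \frac{h_0^d}M\cdot\frac{\Phi(\min\{u,h_0^\alpha\})}{p^2}\Big\}.
\]
\end{proposition}

Balancing the two terms gives the main theorem. Let
\[
u_*=Z^{\alpha/(2\beta+2\alpha)},\qquad\bar u=\min\{u,u_*\}.
\]

\begin{theorem}[Lower bound at every stopping time]\label{thm:lower}
With probability at least $1-\delta$,
\[
R^*\gtrsim\Big(\frac LN\Big)^{2\beta/(2\beta+d)},\qquad
L=\begin{cases}
\Phi(\bar u),&d>\alpha,\\
\bar u/\log^2(e\bar u),&d=\alpha,\\
u^{1/\alpha-\epsilon},&d<\alpha\text{ and }u\le u_*.
\end{cases}
\]
\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:match}
Let $d\ge\alpha$, and suppose that at least one of $\nu<1$, $d\ge4$, $n=2$ and $u\le u_*$ holds. With probability at least $1-\delta$,
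\[
R^*\lesssim\Big(\frac{L'}N\Big)^{2\beta/(2\beta+d)},\qquad
L'=\begin{cases}\Phi(\bar u),&d>\alpha,\\ \bar u\log(e\bar u),&d=\alpha.\end{cases}
\]
\end{theorem}

These theorems have four consequences.
\begin{itemize}
\item \emph{The critical dimension.} If $d\le2\alpha$ and $\tau=\tau_nu_*$, then $L\to\infty$. Together with Theorem~\ref{thm:free}, this shows that the minimax rate holds uniformly in $\tau$ if and only if $d>4\min\{\nu,1\}$. The threshold is the same for every $n$ in \eqref{eq:scarce}.
\item \emph{The safe training time.} For $\alpha\le d\le2\alpha$, the minimax rate is attained if and only if $\tau=O(n^{2\beta/d})$.
\item \emph{The power of $\kappa$.} Take $d=2$, $\nu>1$, $n$ bounded and $\tau\le u_*$. Then $R^*$ exceeds the minimax rate by a factor $\gtrsim(\kappa/\log^2(e\kappa))^{\beta/(\beta+1)}$. The exponent tends to one as $\beta$ grows. So there is no $\theta<1$ for which $\kappa^\theta$ can replace $\kappa$ in \eqref{eq:SXY} for all Mat\'ern kernels, even on i.i.d.\ data.
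\item \emph{Exact local training.} For $\tau=\infty$ and $\alpha<d<2\alpha$, the lower bound equals $\tau_n^{-1}Z^{-2\beta/(2\beta+2\alpha)}$. For bounded $n$ this is the usual non-parametric rate with $d$ replaced by the critical dimension $2\alpha$.
\end{itemize}

Some gaps remain. At $d=\alpha$ the bounds differ by logarithmic factors. We have no matching upper bound when $\nu>1$, $d\in\{2,3\}$, $n\ge3$ and $u>u_*$ all hold. For $d=1<\alpha$ we do not determine the rate in general.

\subsection{Loss of the federation gain in dimension one}\label{sec:one}

For $d<\alpha$ the weights have infinite mean, and a few clients can dominate the average. The result can be a complete failure to learn.

\begin{theorem}[Inconsistency]\label{thm:one}
Let $d=1$, $\nu>1$, $n=2$ and $M^2\le\tau\le\infty$. With probability at least $1-\delta$, $R^*\gtrsim1$.
\end{theorem}

The zero estimator has risk at most one. Hence the $L^2$ analogue of the federation gain of \cite{SXY}, the ratio of the local risk to the federated risk, stays bounded as $M\to\infty$. On the same data with $\tau=1$, the risk is $O(M^{-2\beta/(2\beta+1)})$ by Theorem~\ref{thm:free}.

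\begin{thebibliography}{99}\small
\bibitem{bergh} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.
\bibitem{blanchard} G.~Blanchard and N.~M\"ucke. Parallelizing spectral algorithms for kernel learning. arXiv:1610.07487, 2016.
\bibitem{buchholz} S.~Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. \emph{COLT}, 2022.
\bibitem{charles} Z.~Charles and J.~Kone\v cn\'y. Convergence and accuracy trade-offs in federated learning and meta-learning. \emph{AISTATS}, 2021.
\bibitem{glasgow} M.~Glasgow, H.~Yuan and T.~Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. \emph{AISTATS}, 2022.
\bibitem{goldshlager} G.~Goldshlager, J.~Hu and L.~Lin. Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882, 2025.
\bibitem{haas} M.~Haas, D.~Holzm\"uller, U.~von Luxburg and I.~Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023.
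\bibitem{fedprox} T.~Li, A.~K.~Sahu, M.~Zaheer, M.~Sanjabi, A.~Talwalkar and V.~Smith. Federated optimization in heterogeneous networks. \emph{MLSys}, 2020.
\bibitem{lin} S.-B.~Lin, D.~Wang and D.-X.~Zhou. Distributed kernel ridge regression with communications. arXiv:2003.12210, 2020.
\bibitem{liu} M.~Liu, Z.~Shang and G.~Cheng. How many machines can we use in parallel computing for kernel ridge regression? arXiv:1805.09948, 2018.
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{minsker} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statistics \& Probability Letters}, 127, 2017.
\bibitem{patel} K.~K.~Patel, R.~Islamov, S.~U.~Stich, A.~Lucchi, E.~Gorbunov and L.~Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
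\bibitem{pathak} R.~Pathak and M.~J.~Wainwright. FedSplit: An algorithmic framework for fast federated optimization. \emph{NeurIPS}, 2020.
\bibitem{rakhlin} A.~Rakhlin and X.~Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.
\bibitem{sollich} P.~Sollich and A.~Halees. Learning curves for Gaussian process regression: Approximations and bounds. \emph{Neural Computation}, 14, 2002.
\bibitem{SXY} L.~Su, J.~Xu and P.~Yang. A non-parametric view of FedAvg and FedProx: Beyond stationary points. arXiv:2106.15216, 2021.
\bibitem{tropp} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8, 2015.
\bibitem{wang} M.~Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.
\bibitem{yang} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.
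\bibitem{zhang} Y.~Zhang, J.~C.~Duchi and M.~J.~Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. \emph{JMLR}, 16, 2015.
\bibitem{zhu} H.~Zhu, H.~Vardhan and A.~Mazumdar. Effectiveness of distributed gradient descent with local steps for overparameterized models. arXiv:2412.07971, 2024.
\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:dynamics}}\label{app:dynamics}

\subsection{Two facts on Sobolev spaces}

Fix an integer $\bar m\ge2\beta$. Fix a smooth $\chi:\reals^d\to[0,1]$ with $\chi(0)=1$ and support in the open ball of radius $1/2$.

\paragraph{Sums of bumps.}
Let $g_j$ be supported in an open ball of radius $\rho_j/2\le1/2$, with $|\partial^\gamma g_j|\le b_j\rho_j^{-|\gamma|}$ for all multi-indices $|\gamma|\le\bar m$. Suppose that this ball meets at most $m_j$ of the balls, itself included. Then for $0\le r\le\bar m$,
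\begin{equation}\label{eq:bumps}
\Big\|\sum_ja_jg_j\Big\|_{H^r}^2\lesssim\sum_jm_jb_j^2\rho_j^{d-2r}a_j^2 .
\end{equation}
For $r=0$ and $r=\bar m$, integrate the pointwise bound $|\sum_ja_j\partial^\gamma g_j|^2\le\sum_jm_ja_j^2|\partial^\gamma g_j|^2$. The other values of $r$ follow by interpolation between weighted $\ell^2$ spaces \cite[Theorem 5.4.1]{bergh}.

\paragraph{Sampling.}
For an integer $J\ge1$, divide the torus into cubes of side $1/J$. Then
\begin{equation}\label{eq:cubes}
\sum_{\text{cubes}}\ \sup_{\text{cube}}f^2\lesssim J^d\norm f^2+J^{-2\nu}\hnorm f^2 .
\end{equation}
To see this, first let $f$ have frequencies $|\omega|\le D=2^lJ$. Sobolev embedding on cubes of side $1/D$ bounds the left side by a constant times $D^d\sum_{|\gamma|\le d}D^{-2|\gamma|}\norm{\partial^\gamma f}^2\lesssim D^d\norm f^2$. A general $f$ splits into dyadic frequency blocks, and block $l\ge1$ has $L^2$ norm $\lesssim(2^lJ)^{-\beta}\hnorm f$. The triangle inequality gives \eqref{eq:cubes}.

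Now let $J_0\ge N^cn^{1/d}$ for a constant $c>0$. The probability that some point has $m$ other points of its own client within distance $\sqrt d/J_0$ is at most $N(CN^{-cd})^m$. This is $o(1)$ for a large constant $m$. So by \eqref{eq:cubes}, with probability $1-o(1)$,
\begin{equation}\label{eq:sampling}
|S_if|^2\lesssim J^d\norm f^2+J^{-2\nu}\hnorm f^2\qquad\text{for all }i,\ f\in\calH,\ J\ge J_0 .
\end{equation}

\subsection{Proofs of Lemmas~\ref{lem:W}--\ref{lem:response}}

We drop the client index.

\begin{proof}[\bf Proof of Lemma~\ref{lem:W}]
Let $\rho=c_0n^{-1/d}$ for a small constant $c_0$. The number $a^\top K^{-1}a$ is the least squared norm of an interpolant of $a\in\reals^n$. It therefore suffices to construct $g_j$ with $g_j(x_{j'})=\mathbf 1\{j=j'\}$ and to apply \eqref{eq:bumps} with $r=\beta$. Note that $\rho^{-2\nu}\asymp\tau_n/n$.

\emph{Case $\nu<1$.} Let $\rho_j$ be the smaller of $\rho$ and the distance from $x_j$ to the nearest other point. Take $g_j=\chi((\cdot-x_j)/\rho_j)$. The balls are disjoint, so $W_j=C(\rho/\rho_j)^{2\nu}$ works. The tail bound follows from $\Prob\{\rho_j<r\rho\}\lesssim r^d$.

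\emph{Case $\nu>1$.} Use the coordinate $y=(x-x_j)/\rho$. Let $y_1,\dots,y_m$ be the other points in the unit ball, with lengths $r_1\le\dots\le r_m$. Take
\[
g_j=\chi(y)\prod_{l\le m}\big(1-y\cdot y_l/r_l^2\big).
\]
The norm $\sum_{|\gamma|\le\bar m}\|\partial^\gamma\cdot\|_\infty/\gamma!$ on the unit ball is submultiplicative, and the $l$-th affine factor has norm at most $(2+\sqrt d)/r_l$. The ball of $g_j$ meets at most $m+1\le2^m$ balls.

If $m\ge2$, let $\theta$ be the angle between $y_1$ and $y_2$. When $\sin\theta>r_2$, we replace the first two factors by the single factor $1-y\cdot a$, where $a\cdot y_1=a\cdot y_2=1$ and $|a|\le2/(r_1\sin\theta)$. We may thus take
\[
\sqrt{W_j}=\frac{CY}{r_1},\qquad Y=\frac1{\max\{r_2,\sin\theta\}}\prod_{l\ge3}\frac{C_1}{r_l},
\]
where factors that refer to absent points are one. The constant $C_1$ depends on $d$ only.

Each other point has density $\rho^d=c_0^d/n$ on the unit ball, independently of the rest. For $d=1$ this gives
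\[
\E W_j^{(1-\epsilon)/2}\lesssim\Big(1+\rho\int_{-1}^1(C_1/|y|)^{1-\epsilon}\,dy\Big)^n\lesssim1,
\]
and Markov's inequality applies.

Let $d\ge2$ and $w>C$. The event $\{\sqrt{W_j}>w,\ m\le1\}$ has probability $\lesssim w^{-d}$. For $m\ge2$, take a union bound over the labels of the two nearest points. Since $Y$ depends on $y_1$ only through its direction, integrating over $r_1<CY/w$ gives a factor $\lesssim(Y/w)^d$. Integrating over the direction gives
\[
\int_0^\pi\max\{r_2,\sin\theta\}^{-d}\sin^{d-2}\theta\,d\theta\lesssim1/r_2 .
\]
The remaining points contribute at most $(1+C_2\rho^d\log(1/r_2))^n$, where $C_2$ depends on $d$ only. This is at most $r_2^{-1/2}$ when $c_0$ is small. Hence
\[
\Prob\{\sqrt{W_j}>w\}\lesssim w^{-d}+w^{-d}\int_0^1r^{d-1}r^{-3/2}\,dr\lesssim w^{-d}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:mean}]
It suffices to treat $\zeta>0$ and then let $\zeta\downarrow0$. Put $C_0=I$. By translation invariance, $\E C_m$ is diagonal in the orthonormal basis $\phi_\omega=\sqrt{\mu_\omega}e_\omega$. Call its entries $c_m(\omega)>0$. If $x$ is the next sample point, the Sherman--Morrison formula gives
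\[
C_{m+1}=C_m-\frac{C_mk_x\otimes C_mk_x}{\zeta+\ip{k_x}{C_mk_x}} .
\]
Let $b_m=\E\ip{k_x}{C_mk_x}=\sum_\omega\mu_\omega c_m(\omega)$, which is non-increasing in $m$. Since $|e_\omega|=1$, the Cauchy--Schwarz inequality yields
\[
\mu_\omega c_m(\omega)^2=\big|\E\big[(C_m\phi_\omega)(x)\overline{e_\omega(x)}\big]\big|^2\le\big(c_m(\omega)-c_{m+1}(\omega)\big)(\zeta+b_m).
\]
Thus $1/c_{m+1}(\omega)\ge1/c_m(\omega)+\mu_\omega/(\zeta+b_m)$. With $T_m=\sum_{l<m}(\zeta+b_l)^{-1}$ we obtain
\[
c_m(\omega)\le(1+T_m\mu_\omega)^{-1},\qquad b_m\le\sum_\omega\min\{\mu_\omega,1/T_m\}\lesssim T_m^{-\nu/\beta}.
\]

Let $\theta_m=\min\{m/\zeta,m^{2\beta/d}\}$. Then $T_1\ge\theta_1/2$ and $m\theta_m^{\nu/\beta}\ge\theta_m$. If $T_m\ge c\theta_m$ with $c\le1/2$, then
\[
T_{2m}\ge\frac m{\zeta+b_m}\ge c'\min\{m/\zeta,\ m(c\theta_m)^{\nu/\beta}\}\ge c'c^{\nu/\beta}2^{-2\beta/d}\theta_{2m},
\]
where $c'$ does not depend on $c$. As $\nu<\beta$, the right side is at least $c\theta_{2m}$ for small $c$. So $T_m\gtrsim\theta_m$ for powers of two by induction, and for all $m$ by monotonicity.
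\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:small}]
Let $m=\lfloor(n-1)/2\rfloor$, and let $C_m$ be the operator of Lemma~\ref{lem:mean} for the first $m$ points and $\zeta=0$, with $C_0=I$. It is the projection onto the orthogonal complement of $k_{x_1},\dots,k_{x_m}$. Let $\rho=c_0n^{-1/d}$ with $c_0$ small. For fixed $x,x'$ with $|x-x'|\le r\rho$, Lemma~\ref{lem:mean} gives
\begin{align*}
\E\hnorm{C_m(k_x-k_{x'})}^2&\lesssim\sum_\omega\min\{\mu_\omega,1/\tau_n\}\min\{1,|\omega|r\rho\}^2\\
&\lesssim\frac n{\tau_n}\Big(r^2+\int_1^\infty y^{-2\nu-1}\min\{1,ry\}^2dy\Big)\lesssim\frac{r^\alpha n}{\tau_n}.
\end{align*}
This also holds for $m=0$, because then $\tau_n\asymp1$.

There remain $n-m\ge\max\{2,n/2\}$ points. Call two of them \emph{twins} if they are within $r\rho$ of each other and no third remaining point is within $r\rho$ of either. Twin pairs are disjoint, and their expected number is $\gtrsim nr^d$. They are independent of $C_m$. Let $D$ be the number of twin pairs with
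\[
\hnorm{C_m(k_{x_j}-k_{x_{j'}})}^2\le\theta:=C_*r^\alpha n/(2\tau_n).
\]
By Markov's inequality, $\E D\gtrsim nr^d$ when $C_*$ is large.

For each such pair, $C_m(k_{x_j}-k_{x_{j'}})=S^*b$ for a vector $b$ with entries $1$ and $-1$ at $j$ and $j'$, and with all other nonzero entries among the first $m$. Collect these vectors in $B\in\reals^{n\times D}$. Then $B^\top B\succeq I$ and $\Tr(B^\top KB)\le D\theta$. So $B^\top KB$ has at least $D/2$ eigenvalues that are at most $2\theta$. By the Courant--Fischer theorem, so does $K$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:response}]
Let $g=\ip\phi{G_t\phi}$. By \eqref{eq:G}, the Cauchy--Schwarz inequality and (ii),
\[
g\ge\frac{\ip\phi f^2}{\ip f{(A+1/t)f}}\ge\frac{tJ^{b-2\beta}}\Lambda .
\]
Also $\hnorm{G_t\phi}^2\le tg$ by \eqref{eq:G}. Apply (i) to $G_t\phi$ with $D=(2C_0\Lambda)^{1/(2\beta-b)}J$. This gives $g^2\le C_0D^b\norm{G_t\phi}^2+g^2/2$. Hence $\norm{G_t\phi}^2\ge g^2/(2C_0D^b)$, which implies the claim.
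\end{proof}

\section{Proofs in Section~\ref{sec:upper}}

We use the following consequence of the operator Bernstein inequality (\cite[Theorem 7.7.1]{tropp}; see \cite{minsker} for Hilbert spaces). Let $Y_1,\dots,Y_m$ be i.i.d.\ positive operators with $\|Y_1\|\le b$, $\E Y_1\preceq I$ and $\Tr\,\E Y_1\le D$, where $D\ge1$. For $0<x\le1$ and absolute constants $c,C$,
\begin{equation}\label{eq:bernstein}
\Prob\Big\{\Big\|\frac1m\sum_lY_l-\E Y_1\Big\|>x\Big\}\le CD\exp(-cmx^2/b).
\end{equation}

\begin{proof}[\bf Proof of Proposition~\ref{prop:upper}]
Put $J=hn^{1/d}$. Then $Tt\asymp J^{2\beta}=\tau_nh^{2\beta}\le Mh^{-d}$. We work on the events where $\max_{ij}W_{ij}\le N^4$ and where \eqref{eq:sampling} holds with $J_0=J$.

\paragraph{One round.}
The operator $\bar A=\E A_i$ is diagonal in the Fourier basis, with entries $a_\omega\in[0,1]$. By \eqref{eq:q} and Lemma~\ref{lem:mean} with $\zeta=n/\tau$, we have $1-a_\omega\le(1+c'T\mu_\omega)^{-1}$. Therefore
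\begin{equation}\label{eq:abar}
a_\omega\gtrsim\min\{1,T\mu_\omega\},\qquad T\mu_\omega(1-a_\omega)\lesssim a_\omega .
\end{equation}
Let $B=\bar A+1/t$. Apply \eqref{eq:bernstein} to $B^{-1/2}A_iB^{-1/2}$ with $b=t$, $D=tn$ and $x=1/(2\sqrt T)$. Since $Mx^2/t\gtrsim h^d$, with probability $1-o(1)$ we have $\|B^{-1/2}(A-\bar A)B^{-1/2}\|\le x$. In that case $B\preceq2(A+1/t)$, and for all $g\in\calH$,
\[
\norm{(A-\bar A)g}^2\le\hnorm{(A-\bar A)g}^2\le\ip g{Bg}/T .
\]
By \eqref{eq:abar}, $\norm{(I-\bar A)g}^2\lesssim\ip g{\bar Ag}/T$. Combining these bounds,
\begin{equation}\label{eq:oneround}
\norm{(I-A)g}^2\lesssim\ip g{(A+1/t)g}/T .
\end{equation}

\paragraph{Bias.}
Take $g=(I-A)^{t-1}f$ in \eqref{eq:oneround}. Since $(a+1/t)(1-a)^{2t-2}\lesssim1/t$ on $[0,1]$, we get $\Bias(t)\lesssim1/(Tt)\asymp h^{-2\beta}/\tau_n$.

\paragraph{Variance.}
Write $G_t=I+(I-A)G_{t-1}$ and $\Gamma=(\Sigma+J^{-2\beta})^{-1}$. By \eqref{eq:abar}, $B^{-1}\preceq C(I+\Gamma/T)$. With \eqref{eq:oneround} and \eqref{eq:G}, this gives
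\begin{equation}\label{eq:three}
\norm{G_tz}^2\lesssim\norm z^2+\frac{\ip z{B^{-1}z}}T\lesssim\norm z^2+\frac{\hnorm z^2}T+\frac{\ip z{\Gamma z}}{T^2}.
\end{equation}

Let $\lambda=(\log^2N/n)^{2\beta/d}$. With probability $1-o(1)$,
\[
\norm f^2\le2|S_if|^2/n+\lambda\hnorm f^2\qquad\text{for all $i$ and }f .
\]
This is trivial if $\lambda\ge1$. Otherwise apply \eqref{eq:bernstein}, for each client, to the $n$ operators $(\Sigma+\lambda)^{-1/2}(k_{x_{ij}}\otimes k_{x_{ij}})(\Sigma+\lambda)^{-1/2}$ with $x=1/2$. Their norm and trace equal $\sum_\omega\mu_\omega/(\mu_\omega+\lambda)\lesssim n/\log^2N$.

For $f=S_i^*v$ we have $|S_if|=\lambda_v$ and $\hnorm f^2=\lambda_v$. Also $\lambda_vq(\lambda_v)\le1$. By \eqref{eq:QV}, the first two terms in \eqref{eq:three} therefore have noise expectation
\begin{equation}\label{eq:firsttwo}
\lesssim\frac1{M^2}\sum_i\big(1+(\lambda+1/T)\Tr\,Q_i\big)\lesssim\frac{(\log N)^C}M\cdot\frac1N\sum_{ij}V_{ij}.
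\end{equation}

For the third term, \eqref{eq:sampling} says that $\ip{S_i^*v}f^2\lesssim J^d\ip f{\Gamma^{-1}f}$ for all $f$. Moreover $\Gamma\preceq J^{2\beta}I$. With $w_v=\max\{1,n/(\tau_n\lambda_v)\}$, it follows that
\begin{equation}\label{eq:Gamma}
\ip{S_i^*v}{\Gamma S_i^*v}\lesssim\min\{J^d,J^{2\beta}\lambda_v\}=J^d\min\{1,h^{2\nu}/w_v\}.
\end{equation}
By \eqref{eq:q}, $q(\lambda_v)\le(T/n)\min\{u,w_v\}$. So the third term has noise expectation $\lesssim J^dN^{-2}\sum_{i,v}F(w_v)$, where
\[
F(w)=\min\{u,w\}\min\{u,w,h^{2\nu}\}.
\]
The function $F$ is non-decreasing. Lemma~\ref{lem:W} and Weyl's monotonicity theorem thus give $\sum_vF(w_v)\le\sum_jF(W_{ij})$. Since $J^d/N=h^d/M$ and $(\log N)^C\le h^d$, adding \eqref{eq:firsttwo} yields
\[
\Var(t)\lesssim\frac{h^d}M\cdot\frac1N\sum_{ij}V_{ij}\min\{V_{ij},h^{2\nu}\}.
\]
Markov's inequality proves the first claim.

\paragraph{Two samples.}
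Let $n=2$, so that $h\asymp J$. Only $\nu>1$ needs an argument. The eigenvectors are $v_\pm=(1,\pm1)/\sqrt2$, with $\lambda_\pm=1\pm k(x_{i1},x_{i2})$. Writing $r_i=|x_{i1}-x_{i2}|$, the Fourier series of $k$ gives
\begin{equation}\label{eq:pair}
\lambda_+\asymp1,\qquad\lambda_-\asymp r_i^2 .
\end{equation}
Furthermore $\ip{S_i^*v_-}{\Gamma S_i^*v_-}\lesssim r_i^2\sum_\omega|\omega|^2\min\{1,J^{2\beta}\mu_\omega\}\lesssim J^{d+2}\lambda_-$. So \eqref{eq:Gamma} holds for both eigenvectors with $h^2$ in place of $h^{2\nu}$, and the rest is unchanged.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:free}]
For any $L>0$,
\begin{equation}\label{eq:balance}
h^{2\beta+d}=\frac ZL\quad\Longrightarrow\quad\frac{h^{-2\beta}}{\tau_n}=\frac{h^dL}M=\Big(\frac LN\Big)^{2\beta/(2\beta+d)}.
\end{equation}
Apply Proposition~\ref{prop:upper} with the value of $h$ given by $L=1$. The expectation there is at most $\min\{u^2,\E W_{11}^2\}$, and $\E W_{11}^2\lesssim1$ if $d>2\alpha$.
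\end{proof}

\section{Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Proposition~\ref{prop:lower}}

Put $J_0=h_0n^{1/d}$ and
\[
\calQ_i(f)=\frac{2T}n\sum_jV_{ij}f(x_{ij})^2 .
\]
Since $V_{ij}$ is independent of $x_{ij}$, every fixed $f$ satisfies
\begin{equation}\label{eq:EQ}
\E\calQ_i(f)=2Tp\norm f^2 .
\end{equation}
The events \eqref{eq:QV} and \eqref{eq:sampling} have probability $1-o(1)$, and we intersect with them at the end. On the first, $\ip f{A_if}\le\calQ_i(f)$ for all $i$ and $f$. We divide the rounds into three ranges.

\paragraph{Step 1: bias when $pTt\le J_0^{2\beta}$.}
Let $f=\chi(\cdot/\rho)$ with $\rho=c_2/J_0$, for a small constant $c_2$. Taking $J$ to be a small multiple of $1/\rho$ in \eqref{eq:cubes} shows that $\hnorm f^2\gtrsim\rho^{-2\nu}$. By \eqref{eq:EQ} and Markov's inequality, outside an event of probability $\delta/4$, all $t$ in this range satisfy
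\[
t\ip f{Af}\le CJ_0^{2\beta}\rho^d=Cc_2^{2\beta}\rho^{-2\nu}\le\tfrac12\hnorm f^2 .
\]
Let $g=(I-A)^tf$. From $(I-A)^t\succeq I-tA$ and \eqref{eq:bumps} we get
\[
\tfrac12\hnorm f^2\le\ip fg\lesssim\|f\|_{H^{2\beta}}\norm g\lesssim\rho^{d/2-2\beta}\norm g .
\]
Hence $\Bias(t)\ge\norm g^2/\hnorm f^2\gtrsim\rho^{2\beta}\asymp h_0^{-2\beta}/\tau_n$.

\paragraph{Step 2: variance at dyadic scales.}
Let $h_l=2^lh_0$ for $0\le l\le l_1$, where $l_1$ is the largest index with $h_l^d\le c_1M$ and $c_1$ is a small constant. Thus $l_1\lesssim\log N$. Fix $l$, write $J=h_ln^{1/d}$, and consider the rounds with
\begin{equation}\label{eq:window}
J^{2\beta}\le pTt\le(2J)^{2\beta}.
\end{equation}

\emph{Test functions.} Call $x_{ij}$ \emph{regular} if all other points of client $i$ are at distance at least $1/J$ from it, and $V_{ij}\le pMh_l^{-d}$. A point is irregular with probability $\lesssim\pi_l:=h_l^{-d}+h_l^d/M$. For an eigenvector $v$ of $K_i$, let $v'$ be $v$ with its irregular coordinates set to zero, and let
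\[
f_v=\sum_jv'_j\,\chi\big(J(\cdot-x_{ij})\big).
\]
The bumps at regular points have disjoint supports. By \eqref{eq:bumps} and the definition of regularity,
\begin{equation}\label{eq:fv}
S_if_v=v',\qquad\hnorm{f_v}^2\lesssim J^{2\nu},\qquad\norm{f_v}^2\lesssim J^{-d},\qquad\calQ_i(f_v)/M\le2TpJ^{-d}.
\end{equation}
Call $v$ \emph{admissible} if $|v'|^2\ge1/2$. The sum $\sum_v|v-v'|^2$ equals the number of irregular points of the client. At most twice that number of eigenvectors are therefore inadmissible.

\emph{Counting eigenvectors.} For a large constant $C_1$, set
\[
r_l=\begin{cases}\max\{u^{-1/\alpha},C_1/h_0\},&h_l^d\le Mh_0^{-d},\\ 1,&\text{otherwise}.\end{cases}
\]
By the choice of $c_1$ and $C_1$, the ratio $\pi_l/r_l^d$ is below any prescribed constant. Let $r$ range over the numbers $1,\frac12,\frac14,\dots$ that are at least $r_l$, and define
\[
\Phi_l=\sum_rr^{d-2\alpha},\qquad m_v=\sum_rr^{-2\alpha}\,\mathbf 1\{\lambda_v\le C_*r^\alpha n/\tau_n\},\qquad X_l=\sum_i\sum_{v\text{ admissible}}m_v .
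\]
The sum defining $m_v$ is comparable to its largest term. Also $1/\tau=1/(Tu)\le r^\alpha/T$ for each $r$. Hence \eqref{eq:q} gives
\begin{equation}\label{eq:qm}
q(\lambda_v)\gtrsim(T/n)\sqrt{m_v}.
\end{equation}
Apply Lemma~\ref{lem:small} for each $r$ and discard the inadmissible eigenvectors, whose expected number per client is $\lesssim n\pi_l$. This gives $\E X_l\gtrsim N\Phi_l\ge Nr_l^{d-2\alpha}$. The clients contribute independently to $X_l$, each at most $Cnr_l^{-2\alpha}$. By Chebyshev's inequality,
\[
\Prob\{X_l<\tfrac12\E X_l\}\lesssim\frac1{Mr_l^d}\le\frac{h_0^d}M\le M^{-\nu/\beta}.
\]
The sum of these probabilities over $l$ is $o(1)$.

\emph{The other clients.} Call an admissible eigenvector $v$ of $K_i$ \emph{good} if
\[
\frac1M\sum_{i'\ne i}\calQ_{i'}(f_v)\le C_2(l+1)^2\,TpJ^{-d}.
\]
Conditionally on client $i$, this fails with probability $\lesssim C_2^{-1}(l+1)^{-2}$, by \eqref{eq:EQ} and \eqref{eq:fv}. By Markov's inequality, the eigenvectors that are not good contribute more than $\frac14\E X_l$ to $X_l$ with probability $\lesssim C_2^{-1}(l+1)^{-2}$. Take $C_2$ large and sum over $l$. Outside an event of probability $\delta/4+o(1)$,
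\begin{equation}\label{eq:good}
\sum_i\sum_{v\text{ good}}m_v\gtrsim N\Phi_l\qquad\text{for all }l\le l_1 .
\end{equation}

\emph{The variance.} For a good $v$, apply Lemma~\ref{lem:response} with $\phi=S_i^*v$ and $b=d$. Condition (i) follows from \eqref{eq:sampling}. Condition (ii) holds for $f_v$ with $\Lambda\asymp(l+1)^2$, because $\ip\phi{f_v}=|v'|^2\ge1/2$ and $tTpJ^{-d}\asymp J^{2\nu}$. So for all $t$ in \eqref{eq:window},
\begin{equation}\label{eq:resp}
\norm{G_tS_i^*v}^2\gtrsim(l+1)^{-C}\frac{J^d}{(pT)^2}.
\end{equation}
Inserting \eqref{eq:qm}, \eqref{eq:good} and \eqref{eq:resp} into \eqref{eq:BV} gives
\[
\Var(t)\gtrsim(l+1)^{-C}\,\frac{h_l^d}M\cdot\frac{\Phi_l}{p^2}.
\]
If $h_l^d\le Mh_0^{-d}$, then $\Phi_l\asymp\Phi(\min\{u,h_0^\alpha\})$ and $(l+1)^{-C}h_l^d\gtrsim h_0^d$. This gives the second term of the proposition. Otherwise
\[
\Var(t)\gtrsim(\log N)^{-C}h_0^{-d}p^{-2}\ge(\log N)^{-C}h_0^{2c}\,h_0^{-2\beta}\gtrsim h_0^{-2\beta}/\tau_n ,
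\]
which is the first term.

\paragraph{Step 3: all later rounds.}
By \eqref{eq:q}, $q\ge1/(2n)$ on $(0,n]$. Therefore
\begin{equation}\label{eq:Psi}
\Var(t)\ge\frac{\Psi(t)}{2N},\qquad\Psi(t):=\frac1M\sum_{i,v}q(\lambda_v)\norm{G_tS_i^*v}^2=\Tr(\Sigma\,G_tAG_t).
\end{equation}
The operators $G_tAG_t$ are functions of $A$ that increase with $t$, so $\Psi$ is non-decreasing.

Take $l=l_1$. Then $J^d\asymp N$, $r_l=1$ and $m_v\in\{0,1\}$. The window \eqref{eq:window} contains an integer $t_1$, since $J^{2\beta}\ge pT$ and $2\beta>1$. By \eqref{eq:qm}--\eqref{eq:resp},
\[
\Psi(t_1)\gtrsim(\log N)^{-C}\,\frac NM\cdot\frac Tn\cdot\frac{N}{(pT)^2}=(\log N)^{-C}\frac N{p^2T}.
\]
For all $t\ge t_1$ it follows that $\Var(t)\gtrsim(\log N)^{-C}/(p^2\tau_n)\gtrsim h_0^{-2\beta}/\tau_n$.

The three steps cover all $t\ge0$, and the total failure probability is at most $\delta/2+o(1)$. \qed

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:match}}

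Note that $\log u_*\asymp\log N$, and that $d<\alpha$ forces $d=1$. Integrating the tail bound of Lemma~\ref{lem:W} gives
\begin{equation}\label{eq:p}
p\lesssim\begin{cases}1,&d>\alpha,\\ \log(e\bar u),&d=\alpha,\\ u^{1-1/\alpha+\epsilon/2},&d<\alpha.\end{cases}
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
In each case $1\lesssim L\le\Phi(\bar u)$, and \eqref{eq:p} gives $L\lesssim\Phi(\bar u)/p^2$. Let $h_0^{2\beta+d}=Z/L$, so that $h_0\le M^{1/(2\beta)}$.

If $d<2\alpha$, then $L\le u_*^{2-d/\alpha}$, which is equivalent to $h_0^\alpha\ge u_*$. If $d\ge2\alpha$, then $L\lesssim\log N$ and $\log h_0\asymp\log N$. In both cases $h_0\ge N^c$ for some $c>0$, and $\Phi(\min\{u,h_0^\alpha\})\gtrsim\Phi(\bar u)$.

It remains to check that $p\le h_0^{\nu-c}$ for small $c$. For $d\ge\alpha$ this follows from $p\lesssim\log N$. For $d<\alpha$ we have $u\le u_*\le h_0^\alpha$, so $p\lesssim h_0^{\alpha-1+\epsilon}$. Since $\alpha-1<\nu$, we may decrease $\epsilon$ until $\alpha-1+\epsilon<\nu$, which only strengthens the claim. Proposition~\ref{prop:lower} and \eqref{eq:balance} finish the proof.
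\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:match}]
Let $h^{2\beta+d}=Z/L'$. Since $1\le L'\lesssim Z^{1/2}\log N$, Proposition~\ref{prop:upper} applies. Let $w=\min\{u,h^\alpha\}$ if $\nu<1$ or $n=2$, and $w=\min\{u,h^{2\nu}\}$ otherwise. The expectation in the proposition is $\E[V_{11}\min\{V_{11},w\}]$. For $d>\alpha$, Lemma~\ref{lem:W} bounds it by a constant times
\[
1+\int_1^wx^{1-d/\alpha}\,dx+w\int_w^\infty x^{-d/\alpha}\,dx\lesssim\Phi(w).
\]
For $d=\alpha$ it is at most $wp\lesssim\Phi(w)\log(e\bar u)$.

By \eqref{eq:balance}, it suffices to show that $\Phi(w)\lesssim\Phi(\bar u)$. If $u\le u_*$, then $w\le\bar u$. Let $u>u_*$. If $d\ge2\alpha$, which includes $d\ge4$, use $\log(ew)\lesssim\log N\asymp\log u_*$. In the remaining cases $d<2\alpha$ and $w\le h^\alpha$. Then $L'\ge u_*^{2-d/\alpha}$ gives $h^\alpha\le u_*=\bar u$.
\end{proof}

\section{Proofs in Section~\ref{sec:one}}

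\begin{proof}[\bf Proof of Theorem~\ref{thm:one}]
We have $R(0)\ge\mu_0$, so it suffices to bound $\Var(t)$ from below for $t\ge1$. The gap $r_i=|x_{i1}-x_{i2}|$ is uniform on $[0,1/2]$ and independent of each single $x_{ij}$. Let $\phi_i=k_{x_{i1}}-k_{x_{i2}}$. By \eqref{eq:q}, \eqref{eq:pair} and $\tau\ge M^2$,
\begin{align}
\ip f{A_if}&\lesssim f(x_{i1})^2+f(x_{i2})^2+\big(f(x_{i1})-f(x_{i2})\big)^2/r_i^2,\label{eq:A1}\\
\Var(t)&\gtrsim\frac1{M^2}\sum_{i:\,r_i\ge1/M}r_i^{-4}\norm{G_t\phi_i}^2.\label{eq:V1}
\end{align}
Since $2\beta>3$, splitting the Fourier series at frequency $D\ge1$ gives
\[
\|f\|_\infty^2\lesssim D\norm f^2+D^{1-2\beta}\hnorm f^2,\qquad
\|f'\|_\infty^2\lesssim D^3\norm f^2+D^{3-2\beta}\hnorm f^2 .
\]
So condition (i) of Lemma~\ref{lem:response} holds for $\phi_i$ with $b=1$, and for $\phi_i/r_i$ with $b=3$.

\paragraph{Early rounds: one very close pair.}
Let $C_2$ be any constant. For a large constant $C_1$, with probability at least $1-\delta/4$ some client has $r_i\in[1/M,C_1/M]$. Condition on the first such client $i$ and on its covariates. The covariate pair of every other client then has density at most $2$.

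Fix a smooth $\chi_1$ supported in $(-\frac12,\frac12)$ with $\chi_1(y)=y$ for $|y|\le\frac14$. For $J=2^l\le C_2\sqrt M$ with $l\ge0$, let $f=\chi_1(J(\cdot-x_{i1}))$. Then $\ip{\phi_i/r_i}f^2=J^2$ and $\hnorm f^2\lesssim J^{2\nu}$. By \eqref{eq:A1}, $\ip f{A_if}/M\lesssim J^2/M\lesssim1$. For $i'\ne i$,
\[
\E\ip f{A_{i'}f}\lesssim1+\frac1J\int_0^\infty\min\{J^2,y^{-2}\}\,dy\lesssim1 .
\]
By Markov's inequality and a union bound, outside an event of probability $\delta/4$ we have $\ip f{Af}\lesssim(l+1)^2$ for all these $l$. For $J^{2\nu}\le t\le(2J)^{2\nu}$, Lemma~\ref{lem:response} with $b=3$ and $\Lambda\asymp(l+1)^2$ gives
\[
\norm{G_t\phi_i}^2/r_i^2\gtrsim(l+1)^{-C}t^2J^{3-4\beta}\gtrsim(l+1)^{-C}2^l\gtrsim1 .
\]
By \eqref{eq:V1}, $\Var(t)\gtrsim(Mr_i)^{-2}\gtrsim1$ for all $1\le t\le C_2^{2\nu}M^\nu$.

\paragraph{Intermediate rounds: many dominant pairs.}
Let $J$ be a power of two in $[C_3\sqrt M,M]$, for a large constant $C_3$, and put $m=M/J$. Divide the circle into $J$ equal arcs. Call an arc \emph{good} if
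\begin{enumerate}
\item[(a)] some client $i$ has $x_{i1}$ in the arc and $1/(8m)\le r_i\le1/(4m)$, and
\item[(b)] the sum of $r_{i'}^{-2}$ over the clients with a point in the arc or in one of its two neighbors is at most $C_4m^2$.
\end{enumerate}
Event (a) has probability $1-(1-\frac1{4M})^M>\frac15$. Event (b) fails with probability at most
\[
\frac{6M}J\,\E\min\Big\{1,\frac1{C_4m^2r_1^2}\Big\}\le\frac{24}{\sqrt{C_4}}\le\frac1{10}
\]
when $C_4$ is large. The expected number of good arcs is thus at least $J/10$. Changing one client changes this number by at most $12$, so its variance is $O(M)$ by the Efron--Stein inequality. Hence there are fewer than $J/20$ good arcs with probability $O(M/J^2)$. The sum of these probabilities over $J$ is at most $\delta/4$ when $C_3$ is large.

Let $J^{2\nu+2}\le Mt\le(2J)^{2\nu+2}$. For a good arc, take a client $i$ as in (a) and $f=\chi(J(\cdot-x_{i1}))$. Since $r_i\ge J/(8M)\ge1/J\ge1/M$, we have $\ip{\phi_i}f=1$. By (b) and \eqref{eq:A1}, $t\ip f{Af}\lesssim tm^2/M\asymp J^{2\nu}$, and also $\hnorm f^2\lesssim J^{2\nu}$. Lemma~\ref{lem:response} with $b=1$ gives
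\begin{equation}\label{eq:arc}
\norm{G_t\phi_i}^2\gtrsim t^2J^{1-4\beta}\asymp J^3/M^2 .
\end{equation}
Different arcs give different clients. By \eqref{eq:V1},
\[
\Var(t)\gtrsim\frac{Jm^4}{M^2}\cdot\frac{J^3}{M^2}=1 .
\]
These windows are contiguous and begin at a time $O(M^\nu)$. We choose $C_2$ so that they overlap the early rounds.

\paragraph{Late rounds.}
Let $t_1$ be an integer in the last window, where $J\asymp M$. Since $q\ge1/4$, \eqref{eq:arc} gives $\Psi(t_1)\gtrsim M^{-1}\cdot J\cdot J^3/M^2\asymp M$. By \eqref{eq:Psi} and the monotonicity of $\Psi$, $\Var(t)\gtrsim1$ for all $t\ge t_1$.
\end{proof}

\end{document}
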